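# Unit Vector Extremum Seeking Control of Moving Optima with the Best Deterministic Noise-Gain Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unit vector extremum seeking for a map of $n$ inputs whose minimizer moves with speed at most $v$. The speed of the input, probing included, may not exceed $K>v$. The map has a fixed shape and minimum value, a Lipschitz gradient and quadratic growth, and it satisfies the Polyak–Łojasiewicz inequality. We feed the output of one washout filter into the phase of a periodic direction vector. For a sufficiently rich probing curve and sufficiently small noise, the actual closed loop reaches a residual set of order $\mathcal O(a+1/\omega)$ in finite time from every initial condition, where $a$ and $\omega$ are design parameters. The slope of the error bound can be tuned arbitrarily close to the limit $K-v$, and no averaging is used.

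We then determine how small the residual set can be under measurement noise bounded by $\delta$. Fix $\nu=v/K\in(0,1)$ and the condition number. For large $n$, the least worst-case ultimate output error over all deterministic controllers is $\delta(1-\nu^2)^{-n/2}$, up to factors polynomial in $n$. The proposed law attains this order with a suitable curve and tuning. For positive definite quadratic maps, the leading term of its reaching time also has a Hessian-independent bound, although no Hessian is estimated. The best deterministic constant in such a bound is exponential in $n$ for fixed $\nu$, and it tends to $\sqrt n/K$ as $\nu\downarrow0$.

## 1 Introduction

Extremum seeking control (ESC) steers the input of an unknown map toward its optimizer using only measurements of the output. Its standard analysis averages the effect of a fast sinusoidal perturbation [7]. Newton-based schemes also estimate the inverse Hessian, so that the local convergence rate does not depend on the curvature [3, 6].

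Finite-time and fixed-time versions were developed by Guay and Benosman [4] and by Poveda and Krstić [14]. Unit vector control (UVC) was combined with sinusoidal ESC by Silva et al. [17] and by Luo, Rodrigues, Oliveira and Krstic [9]. Theorem 1 of [9] concerns a fixed quadratic map, noise-free measurements and a sufficiently large frequency $\omega$. From a local averaging analysis, it asserts that the input error decreases linearly to a residual set of order $\mathcal O(a+1/\omega)$. Theorem 2 of [9] asserts a Hessian-independent reaching time for a Newton-based variant.

Another line of work obtains sliding modes from periodic switching functions [2, 13]. Recently, Aminde et al. [1] proved finite-time reaching without averaging, by cycling through the coordinates. Their class of maps is wider than ours, but their optimizer is fixed and their design uses a known lower bound on the gradient.

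For moving optimizers, Matveev, Hoy and Savkin [11] showed that a planar vehicle can track a slower target of bounded acceleration. Yilmaz, Diagne and Krstic [20] obtained local asymptotically exact tracking in any dimension. They allow the shape of the map to vary as well, but their input speed grows without bound. None of these works determines the accuracy attainable in $n$ dimensions when drift, noise and a speed limit act together.

In this context, we improve the theorems of [9] in three respects.

1. Theorem 1 proves the linear error bound globally, for the actual closed loop and for every $\omega>0$. It covers nonquadratic maps, small bounded noise and every Lipschitz drift of speed $v<K$. This requires a new control law, because the gradient law of [9], as written, need not converge (Proposition 1).
2. Theorem 2 shows that the residual set of the new law is optimal among deterministic controllers, up to factors polynomial in $n$, for fixed $\nu=v/K\in(0,1)$ and fixed condition number. The ratio of output error to noise level grows as $(1-\nu^2)^{-n/2}$.
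3. Theorems 3 and 4 bound the Hessian-independent reaching time for quadratic maps from above and below. The bounds meet as $\nu\downarrow0$. For fixed $\nu>0$ both are exponential in $n$, with different bases.

Several ingredients have precedents. Placing the cost in a phase is due to Scheinker and Krstić [16], and a logarithmic phase appears in [19]. Search along a dense curve is classical in adaptive control [10]. Our barrier argument is a vector version of the one for periodic switching functions [1, 2, 13], and random sphere coverings go back to Rogers [15]. The lower bounds use resisting oracles [12] and hidden random directions, in the spirit of [8, 18]. The $\ell_1$ estimate and the Hessians with widely separated eigenvalues in Section 4 follow the study of gradient flows in [5].

## 2 Phase-Locked Unit Vector Extremum Seeking Control

Consider the map and the measurement

$$
y(t)=Q^*+F(\tilde\theta(t)),\qquad \tilde\theta(t)=\theta(t)-\theta^*(t)\in\mathbb R^n,\qquad y_m(t)=y(t)+d(t).\tag{1}
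$$

The constant $Q^*$, the function $F$, the optimizer $\theta^*$ and the noise $d$ are unknown. Maximization is handled by changing the sign of $y_m$. Norms are Euclidean unless indicated, and $s_+=\max\{s,0\}$.

**Assumption 1.** $F(0)=0$, the gradient $\nabla F$ is $L$-Lipschitz, and there is $\mu>0$ such that

$$
\mu^2\|x\|^2\le 2\mu F(x)\le\|\nabla F(x)\|^2\qquad\text{for all }x.\tag{2}
$$

**Assumption 2.** $\theta^*$ is $v$-Lipschitz with $0\le v<K$, and $d$ is measurable with $|d(t)|\le\delta$ for all $t$.

Assumption 1 covers positive definite quadratics and all strongly convex maps with Lipschitz gradient, but it does not require convexity. Evaluating $F\ge0$ at $x-\nabla F(x)/L$ gives $\|\nabla F\|^2\le2LF$. Hence $\kappa:=L/\mu\ge1$.

The gradient scheme of [9] is

$$
\theta=\hat\theta+S(t),\qquad \dot{\hat\theta}=K_0\frac{M_0(t)y}{\|M_0(t)y\|}.
$$

Here $K_0$ is a constant matrix, $S_i=a_i\sin\omega_it$, $(M_0)_i=(2/a_i)\sin\omega_it$, and the frequencies are commensurate.

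**Proposition 1.** *If $Q^*>0$ and $F\ge0$, every solution $\theta$ of this scheme is periodic.*

*Proof.* Since $y>0$, we have $\dot{\hat\theta}=K_0M_0/\|M_0\|$ except at isolated times. This function is odd and periodic, so its integral over a period vanishes. ∎

A fixed initial error therefore recurs forever, however small the $a_i$ and $1/\omega$ are. The difficulty is that normalization does not commute with averaging. The simulations in [9] list filter parameters that are absent from the analyzed equations, and Proposition 1 does not concern such filtered loops.

### 2.1 Phase-Locked Unit Vector Control Law

A *probing curve* with coverage $c\in(0,1]$ and Lipschitz constant $\Lambda\ge1$ is a 1-periodic, $\Lambda$-Lipschitz function $U:\mathbb R\to\mathbb R^n$ such that

$$
\|U\|\le1,\qquad \max_s e^\top U(s)\ge c\quad\text{for every unit vector }e.\tag{3}
$$

An example is the normalized vector of sinusoids

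$$
U(s)=\frac{M(s)}{\max\{1,\|M(s)\|\}},\qquad M_i(s)=\sin(2\pi k_is).\tag{4}
$$

**Lemma 1.** *For distinct positive integers $k_i$, (4) is a probing curve with $c=1/\sqrt{2n}$ and $\Lambda=2\pi(\sum_i k_i^2)^{1/2}$. If $k_i=N^{i-1}$ for an integer $N>2\pi\sqrt n$, one may take $c=1-2\pi\sqrt n/N$.*

*Proof.* $U$ is the projection of $M$ onto the unit ball, and this projection is nonexpansive. This gives $\Lambda$. The function $e^\top M$ is odd with mean square $1/2$, so its maximum is at least $1/\sqrt2$. Since $\|M\|\le\sqrt n$, the first value of $c$ follows.

For the second, write $e_i=\sin2\pi\alpha_i$ with $\alpha_i\in[0,1)$, and put $s=\sum_j\lfloor N\alpha_j\rfloor N^{-j}$. The fractional part of $N^{i-1}s$ has the same first base-$N$ digit as $\alpha_i$. Hence $\|U(s)-e\|\le\|M(s)-e\|\le2\pi\sqrt n/N$. ∎

Given a probing curve and constants $a,\omega,\varepsilon>0$, the control law is

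$$
\dot\theta=K\,U\!\left(\omega t+\frac1\varepsilon\operatorname{arsinh}\frac{\omega(y_m-\eta)}{a}\right),\qquad
\dot\eta=\omega(y_m-\eta),\qquad\eta(0)=y_m(0).\tag{5}
$$

There is no additive dither, so $\|\dot\theta\|\le K$. The parameter $a$ sets the width of the region where the phase is nearly linear in the filter output. We require

$$
\sigma:=(c-6\varepsilon)K-v>0,\qquad \Lambda\omega\delta\le\varepsilon^2a.\tag{6}
$$

In particular $\varepsilon<1/6$. By Lemma 1, $\sigma$ can be made arbitrarily close to $K-v$. The second condition is void when $\delta=0$, and neither condition involves $F$.

### 2.2 Closed-loop System

The right-hand side of (1), (5) is measurable in $t$ and locally Lipschitz in $(\theta,\eta)$. Moreover, $\dot\theta$ is bounded and the filter is linear. Thus there is a unique solution on $[0,\infty)$, and it is locally Lipschitz. Differential relations below hold almost everywhere.

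Define

$$
g=\nabla F(\tilde\theta),\quad G=\|g\|,\quad z=\omega(\eta-y),\quad \xi=\operatorname{arsinh}\frac za,\quad \psi=\omega t-\frac\xi\varepsilon .
$$

Then

$$
\dot\eta=-z+\omega d,\qquad \dot z=\omega(-z-\dot y+\omega d),\qquad z(0)=\omega d(0).\tag{7}
$$

The phase in (5) differs from $\psi$ by at most $\omega\delta/(\varepsilon a)$. By (6),

$$
\|\dot\theta-KU(\psi)\|\le\varepsilon K,\qquad \omega|d|\le\varepsilon^2a.\tag{8}
$$

Introduce the constants

$$
\rho=\frac{3a}{\mu K}+\frac{8\kappa K}{\varepsilon\omega},\qquad G_0=\mu\rho,\qquad
t_0=\frac4{\varepsilon\omega}\left(1+\operatorname{arsinh}\frac{KG(0)}a\right).\tag{9}
$$

Since $\|\dot{\tilde\theta}\|\le2K$, the function $g$ is $2KL$-Lipschitz in time. Hence $|\dot y(s)|\le2KG(t)+4K^2L(t-s)$ for $s\le t$. Variation of constants in (7) gives $|z|\le2KG+4K^2L/\omega+\varepsilon^2a$. Consequently,

$$
a+|z|\le K(2G+G_0),\qquad |\dot G|\le2KL\le\frac{\varepsilon\omega}4G_0.\tag{10}
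$$

### 2.3 Phase Locking

The next lemma takes the place of averaging. While $z$ is small compared with the available descent rate, the phase cannot advance past a value at which $U$ points downhill. This forces $z$ to grow.

**Lemma 2.** *Let Assumptions 1 and 2 and (6) hold, and suppose that $G\ge G_0$ on $[t_1,t_2]$. Then*

$$
\eta(t_2)-\eta(t_1)\le\frac{9KG(t_1)}{\varepsilon\omega}.\tag{11}
$$

*If $t_1=0$ and $t_2>t_0$, then also*

$$
\dot\eta\le-(\sigma+\varepsilon K)G\qquad\text{on }[t_0,t_2].\tag{12}
$$

*Proof.* Put $\sigma_0=\sigma+3\varepsilon K\le K$ and $\Xi=\operatorname{arsinh}(\sigma_0G/a)$. By (10), $|\dot\Xi|\le|\dot G|/G\le\varepsilon\omega/4$ on $[t_1,t_2]$.

*Step 1: short intervals.* Suppose that $t_2-t_1\le2/\omega$. We claim that

$$
\xi(t_2)\ge m-\varepsilon,\qquad m:=\min\{\xi(t_1)+\varepsilon\omega(t_2-t_1),\ \Xi(t_2)\}.\tag{13}
$$

On this interval, (8) and the Lipschitz bound on $g$ give

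$$
-\dot y\ge-Kg(t_2)^\top U(\psi)-(\varepsilon K+v)G(t_2)-8K^2L/\omega .
$$

We have $8K^2L/\omega+3\varepsilon a=\varepsilon KG_0\le\varepsilon KG(t_2)$. Therefore (7) and (8) yield

$$
-\frac{\varepsilon\sqrt{a^2+z^2}}{\omega}\,\dot\psi=-\dot y-z+\omega d-\varepsilon\sqrt{a^2+z^2}\ \ge\ \Pi,
$$

where

$$
\Pi:=-Kg(t_2)^\top U(\psi)-(2\varepsilon K+v)G(t_2)-z-\varepsilon|z|+\varepsilon a
$$

is continuous in time.

By (3), there is $s_0$ with $-g(t_2)^\top U(s_0)\ge cG(t_2)$. After adding an integer to $s_0$, we may assume that

$$
\omega t_2-m/\varepsilon<s_0\le\omega t_2-m/\varepsilon+1 .
$$

Then $\psi(t_1)<s_0$. Suppose that $\psi$ first equals $s_0$ at $t'\in(t_1,t_2]$. There $\xi=\varepsilon(\omega t'-s_0)<\Xi(t_2)$, so $z<\sigma_0G(t_2)$. Since $z+\varepsilon|z|$ increases with $z$,

$$
\Pi(t')\ge\big[\sigma_0+\varepsilon K-(1+\varepsilon)\sigma_0\big]G(t_2)+\varepsilon a>0 .
$$

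Thus $\psi$ is strictly decreasing just before $t'$, which contradicts the choice of $t'$. Hence $\psi(t_2)<s_0$, and (13) follows.

*Step 2: arbitrary intervals.* For all $t\in[t_1,t_2]$,

$$
\xi(t)\ge\min\Big\{\xi(t_1)+\frac{\varepsilon\omega}2(t-t_1),\ \Xi(t)\Big\}-\varepsilon .\tag{14}
$$

For $t-t_1\le2/\omega$ this follows from Step 1. Otherwise put $t'=t-2/\omega$ and assume inductively that (14) holds at $t'$. Since $\Xi(t')+\varepsilon\ge\Xi(t)$, the number $\xi(t')+2\varepsilon$ is at least the minimum in (14). Step 1 on $[t',t]$ gives $\xi(t)\ge\min\{\xi(t')+2\varepsilon,\Xi(t)\}-\varepsilon$, which completes the induction.

*Step 3: the filter state.* At times when $\xi\ge\Xi-\varepsilon$,

$$
z\ge a\big(e^{-\varepsilon}\sinh\Xi-e^{-\Xi}\sinh\varepsilon\big)\ge(1-\varepsilon)\sigma_0G-2\varepsilon a .
$$

Using (7), (8) and $3a\le KG$, we get $\dot\eta\le-(\sigma+\varepsilon K)G$ at these times. At all other times, (14) gives

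$$
\dot\eta\le a(\varepsilon^2-\sinh\xi)\le a\sinh(\varepsilon^2-\xi)\le a\sinh\Big(|\xi(t_1)|+2\varepsilon-\frac{\varepsilon\omega}2(t-t_1)\Big).
$$

Integrating the positive part of the last expression,

$$
\eta(t_2)-\eta(t_1)\le\frac{2a}{\varepsilon\omega}\cosh\big(|\xi(t_1)|+2\varepsilon\big)\le\frac{3}{\varepsilon\omega}\big(a+|z(t_1)|\big).
$$

Together with (10), this proves (11).

Finally, let $t_1=0$ and $t\ge t_0$. Since $\xi(0)\ge-1$, definition (9) gives $\xi(0)+\varepsilon\omega t/2\ge\Xi(0)+\varepsilon\omega t/4\ge\Xi(t)$. By (14), $\xi(t)\ge\Xi(t)-\varepsilon$, which proves (12). ∎

### 2.4 Stability Analysis

The error is measured by

$$
r(t)=\sqrt{2(y(t)-Q^*)/\mu}.
$$

Assumption 1 gives $\|\tilde\theta\|\le r\le\sqrt\kappa\,\|\tilde\theta\|$ and $\mu r\le G\le Lr$.

**Theorem 1.** *Let Assumptions 1 and 2 and (6) hold. For every $\theta(0)$ and all $t\ge0$, the solution of (1), (5) satisfies*

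$$
\|\theta(t)-\theta^*(t)\|\le r(t)\le\big(r(0)-\sigma(t-t_0)_+\big)_++5\rho .\tag{15}
$$

*In particular, for all $t\ge t_0+r(0)/\sigma$,*

$$
\|\theta(t)-\theta^*(t)\|\le5\rho=\mathcal O\Big(a+\frac1\omega\Big),\qquad
y(t)-Q^*\le\frac{25}2\mu\rho^2=\mathcal O\Big(a^2+\frac1{\omega^2}\Big).\tag{16}
$$

*Proof.* We work with $V=\sqrt{2(\eta-Q^*)_+/\mu}$. By (9), $K/\omega\le\varepsilon\rho/(8\kappa)$. Hence (10) gives

$$
|V^2-r^2|\le\frac{2|z|}{\mu\omega}\le\frac{\varepsilon\rho}4(2r+\rho).\tag{17}
$$

If $|V-r|>\rho$, the left side would exceed $\rho\max\{r,\rho\}\ge\rho(2r+\rho)/3$. Therefore $|V-r|\le\rho$ at all times. When $V\ge2\rho$, this bound and (17) give

$$
\rho\le r\le\tfrac32V,\qquad G\ge G_0,\qquad r^2\ge(1-\varepsilon)V^2 .\tag{18}
$$

Suppose that $V\ge2\rho$ on $[t_1,t_2]$. By (11) and (18),

$$
V(t_2)^2-V(t_1)^2\le\tfrac94\rho\,r(t_1)\le4\rho V(t_1),
$$

and so

$$
V(t_2)\le V(t_1)+2\rho .\tag{19}
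$$

Let $t_S=\inf\{t\ge0:V(t)\le2\rho\}$. For $t_0<t<t_S$, (12) and (18) give

$$
\dot V=\frac{\dot\eta}{\mu V}\le-(\sigma+\varepsilon K)\frac rV\le-(1-\varepsilon)(\sigma+\varepsilon K)\le-\sigma .
$$

Combining this with (19), we obtain $V(t)\le V(0)+2\rho-\sigma(t-t_0)_+$ for $t<t_S$. Thus $t_S$ is finite, and (15) holds before $t_S$.

If $t\ge t_S$ and $V(t)>2\rho$, apply (19) from the last earlier time at which $V=2\rho$. This gives $V(t)\le4\rho$. Hence $r(t)\le5\rho$ for all $t\ge t_S$. ∎

**Remark 1.** The condition $v<K$ and the limiting slope $K-v$ cannot be improved over this class of maps. Take $F(x)=\mu\|x\|^2/2$, and let $\theta^*$ recede from $\theta(0)$ along a ray with speed $v$. Every input of speed at most $K$ then has $r(t)\ge r(0)-(K-v)t$.

**Remark 2.** If $\delta=0$, the error can be driven to zero at any prescribed asymptotic rate without exceeding the speed $K$. Restart (5) at each integer time $j$, with $\omega_j\ge j+1$ and $a_j=1/\omega_j$. Since $G(j)$ grows at most linearly, the corresponding constants satisfy $t_{0,j}\to0$ and $\rho_j=\mathcal O(1/\omega_j)$. For large $j$, (15) gives $r(j+1)\le(r(j)-\sigma/2)_++5\rho_j$, with $5\rho_j\le\sigma/4$. Hence eventually $r(j)\le5\rho_{j-1}$, and $r\le5(\rho_{j-1}+\rho_j)$ on $[j,j+1]$.

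## 3 Optimal Residual Set under Measurement Noise

For $\delta>0$, condition (6) prevents $a$ and $1/\omega$ from vanishing together. This section shows that every deterministic controller faces essentially the same limitation.

### 3.1 Noise Gain

A *controller* is any deterministic map from locally bounded measurable signals $y_m$ to $K$-Lipschitz inputs $\theta$ with a given initial value, such that $\theta|_{[0,t]}$ depends only on $y_m|_{[0,t)}$. Its memory and bandwidth are unrestricted, and it may depend on $n,\mu,L,K,v$ and $\delta$. Its *noise gain* is

$$
\sup\ \limsup_{t\to\infty}\frac{y(t)-Q^*}{\delta},
$$

where the supremum runs over all closed-loop trajectories allowed by Assumptions 1 and 2. Let $\Gamma_n$ be the infimum of the noise gain over all controllers.

We need a standard estimate. If $e$ is uniform on the unit sphere of $\mathbb R^n$, with $n\ge2$, and $0<b<1$, then

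$$
\frac1{\pi n}(1-b^2)^{(n-1)/2}\le\Pr(e_1\ge b)\le\frac12(1-b^2)^{(n-1)/2}.\tag{20}
$$

Indeed, this probability equals $I(\phi)/(2I(\pi/2))$, where $\cos\phi=b$ and $I(\phi)=\int_0^\phi\sin^{n-2}\alpha\,d\alpha$. For the lower bound, insert a factor $\cos\alpha$ in $I(\phi)$ and use $2I(\pi/2)\le\pi$. For the upper bound, substitute $\sin\alpha=\sin\phi\sin\alpha'$, for which $d\alpha\le\sin\phi\,d\alpha'$.

### 3.2 Optimality Analysis

**Theorem 2.** *Let $\delta>0$ and $\nu=v/K\in(0,1)$. There is a constant $A$, depending only on $\nu$, with the following properties.*

*(i) For $n\ge2$, there are a probing curve with $\|U\|\equiv1$ and parameters $a,\omega,\varepsilon$ for which (5) has noise gain at most $A\kappa n^6(1-\nu^2)^{-n/2}$.*

*(ii) For $n\ge A$, every controller has noise gain at least $n^{-A}(1-\nu^2)^{-n/2}$. This holds even if the controller knows $\theta^*(0)$ and knows that $Q^*=0$ and $F(x)=\mu\|x\|^2/2$.*

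*Consequently, for fixed $\kappa$ and $\nu$,*

$$
\ln\Gamma_n=\frac n2\ln\frac1{1-\nu^2}+\mathcal O(\ln n)\qquad(n\to\infty).
$$

*Proof of (i).* Set $\varepsilon=(1-\nu)/(16n)$ and $b=\nu+8\varepsilon$. Then $1-b^2\ge(1-\nu^2)(1-\frac1{2n})$, and (20) gives

$$
p:=\Pr(e_1\ge b)\ge\frac{(1-\nu^2)^{n/2}}{2\pi n}.
$$

Take an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^n$ points, and draw $N=\lceil2n\ln(3/\varepsilon)/p\rceil$ independent uniform unit vectors. The probability that some net point has inner product below $b$ with all of them is at most $(3/\varepsilon)^n\exp(-Np)<1$. Fix a draw for which this does not happen.

Join the $N$ vectors by great-circle arcs into a closed curve, traversed at constant speed. This is a probing curve with $c=\nu+7\varepsilon$ and $\Lambda=\pi N$, so $\sigma=\varepsilon K>0$. Choose

$$
\omega^2=\frac{8\varepsilon LK^2}{3\Lambda\delta},\qquad a=\frac{\Lambda\omega\delta}{\varepsilon^2}.
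$$

Then (6) holds and $\rho^2=96\kappa\Lambda\delta/(\mu\varepsilon^3)$. By (16), the noise gain is at most

$$
1200\,\kappa\Lambda/\varepsilon^3 .\tag{21}
$$

Substituting $\Lambda$ and $\varepsilon$ proves (i).

*Proof of (ii).* Throughout, $n$ is large in terms of $\nu$. Put

$$
\beta^2=\frac{8\ln n}{n-1},\qquad b=\nu-\frac{256\beta^2}\nu-\frac{36}n\ \ge\frac\nu2,\qquad
E=\Big\lfloor\frac{(1-b^2)^{-(n-1)/2}}{2n}\Big\rfloor\ge1 .
$$

Since $\nu-b=\mathcal O(\ln n/n)$, we have $E/8\ge n^{-A}(1-\nu^2)^{-n/2}$ for a suitable $A$. Choose the units of time, length and output so that $K=\mu=1$ and $\delta=4E$.

It suffices to construct a trajectory with $\|\tilde\theta\|\ge E$ at infinitely many integer times, because then $y\ge\delta E/8$ at those times. We build it in successive rounds, each starting at an integer time.

If $\|\tilde\theta\|\ge E$ at the start of a round, keep $\theta^*$ fixed for one time unit. Let $y_m$ be a sampled-and-held copy of $y$, with a step small enough that $|y_m-y|\le\delta$.

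Otherwise, we construct a round that ends with $\|\tilde\theta\|\ge E$. Shift time and space so that it starts at $t=0$ with $\theta^*(0)=0$.

*Step 1: the measurement.* Define recursively

$$
D_j=\sqrt{\|\theta(j)\|^2+j^2/n^2},\qquad y_m(t)=D_j^2/2\quad\text{for }t\in[j,j+1).
$$

End the round at the first integer $J$ with $D_J\ge E$. Then $1\le J\le nE$. By causality, this determines $\theta$ on $[0,J]$ before any motion of the optimizer has been chosen. Let $x(t)$ be the piecewise linear interpolant of the points $\theta(j)$, so that $\|\dot x\|\le1$. Put $R(t)=t/n$.

*Step 2: an unexplored direction.* We claim that some unit vector $e$ satisfies

$$
|e^\top\dot x|\le b,\qquad |e^\top x|\le\beta\|x\|+2R/n\qquad\text{on }[1,J].\tag{22}
$$

Choose $e$ uniformly at random. The velocity $\dot x$ takes at most $nE$ values. By (20), the first condition fails with probability at most $1/2$.

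Next consider the times $\ell_k=(1+n^{-2})^k$, $k\ge0$, that do not exceed $J$. There are at most $1+2n^2\ln(nE)=\mathcal O(n^3)$ of them. By (20), each inequality $|e^\top x(\ell_k)|\le\beta\|x(\ell_k)\|$ fails with probability at most $n^{-4}$. For $t\in[\ell_k,\ell_{k+1}]$ with $t\le J$, we have $\|x(t)-x(\ell_k)\|\le R(t)/n$. These inequalities therefore imply the second condition in (22). The total failure probability is at most $1/2+\mathcal O(1/n)<1$, which proves the claim.

*Step 3: the optimizer.* On $[1,J]$ define

$$
D=\sqrt{\|x\|^2+R^2},\qquad q=\frac{R\,e^\top x}{D^2},\qquad \lambda=(1-2q)^{-1/2},\qquad \theta^*=x+\lambda(Re-x).
$$

With $s=\|x\|/D$, (22) gives $|q|\le\beta s+2/n\le1/4$. Since $\|Re-x\|=D/\lambda$, we have $\|\theta^*-x\|=D$. Differentiation gives

$$
\dot\theta^*=(1-\lambda)\dot x+\lambda\dot Re+\lambda^3\dot q\,(Re-x),\qquad
D|\dot q|\le\dot R+\frac RD|e^\top\dot x|+4|q|,
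$$

where we used $|\dot D|\le2$. Moreover, $\lambda^2\le2$, $|\lambda-1|\le|\lambda^2-1|\le4|q|$ and $R/D\le1-s^2/2$. Therefore

$$
\begin{aligned}
\|\dot\theta^*\|&\le\frac RD|e^\top\dot x|+16|q|+\frac4n\\
&\le b-\frac{bs^2}2+16\beta s+\frac{36}n\\
&\le b+\frac{128\beta^2}b+\frac{36}n\le\nu .
\end{aligned}
$$

Both $D$ and $\|Re-x\|$ lie within $R$ of $\|x\|$. Hence $\|\theta^*-Re\|=\big|D-\|Re-x\|\big|\le2R$, and $\|\theta^*(1)\|\le3/n\le\nu$. Linear interpolation on $[0,1]$ makes $\theta^*$ a $\nu$-Lipschitz function on the whole round.

*Step 4: the noise.* At each integer $j\in[0,J]$ we have $\|\tilde\theta(j)\|=D_j$. For $j<J$ and $t\in[j,j+1)$, the norm $\|\tilde\theta(t)\|$ is within $2$ of $D_j<E$. Thus $|y_m-y|\le2E+2\le\delta$. The round is admissible and ends with $\|\tilde\theta(J)\|\ge E$.

Concatenating the rounds proves (ii). ∎

**Remark 3.** The exponential growth is caused by the drift. If $v<K/\sqrt{8n}$, use (4) with $k_i=i$ and $\varepsilon=c/12$. The same choice of $a$ and $\omega$ gives the bound (21), which is then $\mathcal O(\kappa n^3)$.

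## 4 Hessian-Independent Reaching Time

Now let $F(x)=\frac12x^\top H^*x$, where $H^*$ has eigenvalues $0<\mu=\lambda_1\le\dots\le\lambda_n=L$. The reaching-time bound of Theorem 1 contains the factor $\sqrt\kappa$ through $r(0)$. Removing this dependence is the purpose of the Riccati filter in [9]. We remove it from the leading term without changing (5).

### 4.1 Stability Analysis

**Theorem 3.** *Let $F$ be a positive definite quadratic, and let Assumption 2 and (6) hold. Put*

$$
\tau=\sqrt{(K+v)^2-\sigma^2},\qquad C_n=\frac{(1+\tau/\sigma)^n-1}{\tau}.
$$

*Then the bounds (16) hold for all*

$$
t\ge t_0+C_n\big(\|\tilde\theta(0)\|+2Kt_0+\rho\big).\tag{23}
$$

*If $\tau\sqrt n<\sigma$, one may instead take $C_n=\sqrt n/(\sigma-\tau\sqrt n)$.*

The constant $C_n$ does not depend on $H^*$. The terms $t_0$ and $\rho$ do, but they tend to zero as $a=1/\omega\to0$.

*Proof.* It suffices to bound the time $t_S$ from the proof of Theorem 1, and we may assume $t_S>t_0$. On $[t_0,t_S]$, relations (12) and (18) hold. By (10), also $|z|\le3KG$ and $|\dot G|\le\varepsilon\omega G/4$. Since $y=\eta-z/\omega$, integration by parts gives

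$$
\int_{t_0}^t\frac{\dot y}G=\int_{t_0}^t\frac{\dot\eta}G-\Big[\frac z{\omega G}\Big]_{t_0}^t-\int_{t_0}^t\frac{z\dot G}{\omega G^2}\le-\sigma(t-t_0)+\frac{6K}\omega .
$$

Write $\dot{\tilde\theta}=-\alpha g/G+w$ with $\alpha=(-\dot y/G)_+$. Then $\alpha^2+\|w\|^2=\|\dot{\tilde\theta}\|^2\le\sigma^2+\tau^2$. The Cauchy–Schwarz inequality gives $\sigma\alpha+\tau\|w\|\le\sigma^2+\tau^2$. We also have $6K/\omega\le\varepsilon\rho$ and $\tau\ge K+v-\sigma\ge6\varepsilon K$. It follows that

$$
\int_{t_0}^t\alpha\ge\sigma(t-t_0)-\frac\rho2,\qquad \int_{t_0}^t\|w\|\le\tau(t-t_0)+\frac\rho2 .\tag{24}
$$

Put $X_0=\|\tilde\theta(t_0)\|+\rho$, so that $X_0\le\|\tilde\theta(0)\|+2Kt_0+\rho$. In an orthonormal eigenbasis of $H^*$, the components $g_i$ and $\tilde\theta_i$ have the same sign. Hence

$$
\frac d{dt}\|\tilde\theta\|_1\le-\alpha\frac{\|g\|_1}G+\sqrt n\,\|w\|\le-\alpha+\sqrt n\,\|w\|.
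$$

By (24), $(\sigma-\tau\sqrt n)(t_S-t_0)\le\sqrt n\,X_0$. This proves the last assertion of the theorem.

For the general case, $\tilde\theta^\top g\ge0$ and (24) imply

$$
\|\tilde\theta(t)\|\le X(t):=X_0+\tau(t-t_0).
$$

Let $\chi$ be the piecewise linear interpolant of $\lambda\mapsto\lambda^2$ at the nodes $\lambda_0=0,\lambda_1,\dots,\lambda_n$. It is convex and increasing. Apply Jensen's inequality with weight $\tilde\theta_i^2/X^2$ at $\lambda_i$ and the remaining weight at $0$. This gives $\chi(2F/X^2)\le G^2/X^2$.

Set $q=2(1-\varepsilon)(\eta-Q^*)/X^2$. By (18), $0<q\le2F/X^2\le\lambda_n$. By (12),

$$
\dot q\le-\frac2X\Big(\sigma\sqrt{\chi(q)}+\tau q\Big).
$$

On $[\lambda_{i-1},\lambda_i]$, substitute $q=(1-s)\lambda_{i-1}+s\lambda_i$. Then $\chi(q)\ge s\lambda_i^2$, $q\ge s\lambda_i$ and $dq\le\lambda_i\,ds$. Therefore

$$
\begin{aligned}
\frac1\tau\ln\frac{X(t_S)}{X_0}=\int_{t_0}^{t_S}\frac{dt}X
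&\le\int_0^{\lambda_n}\frac{dq}{2(\sigma\sqrt{\chi(q)}+\tau q)}\\
&\le n\int_0^1\frac{ds}{2(\sigma\sqrt s+\tau s)}=\frac n\tau\ln\Big(1+\frac\tau\sigma\Big).
\end{aligned}
$$

Thus $t_S-t_0\le C_nX_0$, which proves (23). ∎

### 4.2 Optimality Analysis

With a scalar gain, the linearized Newton-based average system of [9] travels straight to a fixed optimizer in time $\|\tilde\theta(0)\|/K$. The next theorem shows that an arbitrarily slow drift costs a factor of at least $\sqrt n$ in the worst case over Hessians.

For $\nu\in(0,1)$, let $\gamma_0=0$, and let $\gamma_m=\gamma_m(\nu)$ be the positive root of

$$
\gamma_m^2=\gamma_{m-1}^2+(1+\nu\gamma_m)^2 .
$$

Since $\gamma_m^2\ge(\gamma_{m-1}^2+1)/(1-\nu^2)$, we have $\gamma_n\ge\max\{\sqrt n,(1-\nu^2)^{-n/2}\}$.

**Theorem 4.** *Let $\nu=v/K\in(0,1)$ and $0<T<\gamma_n/K$. There are a diagonal $H^*\succ0$ and $\zeta>0$ with the following property. For every $\delta>0$ and every controller, even one that knows $H^*$, some trajectory satisfying Assumption 2 has*

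$$
\|\tilde\theta(0)\|\le1,\qquad\|\tilde\theta(t)\|\ge\zeta/2\quad\text{for all }t\in[0,T].
$$

*Proof.* Normalize $K=1$, $\theta(0)=0$ and $Q^*=0$. By continuity, choose $\nu'\in(0,\nu)$ and $\vartheta\in(0,1)$ with $\vartheta\gamma_n(\nu')>T$. Then choose $\zeta>0$ with $\vartheta+2\zeta\sqrt n<1$. The measurement will reveal one coordinate at a time, while the optimizer also escapes along the hidden ones.

*Step 1: the schedule.* Put $h_k=\gamma_{n-k+1}(\nu')$ and $p_k=1+\nu'h_k$, so that $h_k^2=\sum_{i\ge k}p_i^2$. Start from $T_0=0$ and $\beta(0)=\vartheta/h_1$. In stage $k=1,\dots,n$, let $\dot\beta=\nu'/h_k$ until the time $T_k$ at which

$$
p_k\beta(t)-(t-T_{k-1})
$$

vanishes. This time exists, because the expression starts positive and has slope $\nu'p_k/h_k-1<0$.

The function equal to $h_k^2\beta(t)-p_k(t-T_{k-1})$ in stage $k$ is continuous and has slope $-1$. It runs from $\vartheta h_1$ to $0$, so $T_n=\vartheta h_1>T$. Define

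$$
b_i(t)=p_i\beta(\min\{t,T_i\})+2\zeta .
$$

Then $\|b(0)\|<1$ and $\|\dot b\|\le\nu'$.

*Step 2: the measurement.* At time $T_{k-1}$, choose $s_k\in\{-1,1\}$ with $s_k\theta_k(T_{k-1})\le0$. Put $x_k(t)=\theta_k(t)-s_kb_k(t)$ for all $t$. Then

$$
|x_k(t)|\ge b_k(t)-(t-T_{k-1})\ge\zeta\qquad\text{on }[T_{k-1},T_k+\zeta].\tag{25}
$$

Let $H^*=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^n)$, with $\lambda\in(0,1)$ to be chosen. Let $\phi_1\equiv1$, and let $\phi_k(t)=\min\{1,(t-T_{k-1})_+/\zeta\}$ for $k\ge2$. Define

$$
Y=\frac12\sum_i\phi_i\lambda^ix_i^2 .
$$

The value $Y(t)$ involves only signs chosen by time $t$. On $[0,T_n]$, the functions $x_i$ and $Y$ have bounds and Lipschitz constants independent of the controller and of $\lambda$. Let $y_m$ be a sampled-and-held copy of $Y$, with a step small enough that $|y_m-Y|\le\delta$. By causality, this determines $\theta$ on $[0,T_n]$ and all the signs.

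*Step 3: the optimizer.* Put $m_n=0$ and, for $k<n$,

$$
m_k=\frac{\phi_k-\phi_{k+1}}{\max\{x_k^2,\zeta^2\}}\sum_{i>k}\lambda^{i-k}x_i^2 .
$$

These functions and their Lipschitz constants are $\mathcal O(\lambda)$, uniformly in the controller and in $\delta$. Define $\tilde\theta_i=x_i\sqrt{1-m_i}$, that is,

$$
\theta_i^*=s_ib_i+x_i\big(1-\sqrt{1-m_i}\big).
$$

Fix $\lambda$ so small that $m_i\le3/4$, $\|\theta^*(0)\|\le1$, and $\theta^*$ is $\nu$-Lipschitz.

The difference $\phi_k-\phi_{k+1}$ vanishes outside the interval in (25). Hence

$$
\sum_k\lambda^kx_k^2m_k=\sum_i\lambda^ix_i^2\sum_{k<i}(\phi_k-\phi_{k+1})=\sum_i(1-\phi_i)\lambda^ix_i^2 .
$$

It follows that $y=Y$, so the trajectory is admissible on $[0,T_n]$. It can be continued with $\theta^*$ at rest. By (25), $|\tilde\theta_k|\ge\zeta/2$ throughout stage $k$. ∎

To compare the two theorems, call a time $T$ *attainable* if the following holds. For every $H^*\succ0$ and every positive tolerance, there are $\delta>0$ and a controller that keep $\|\tilde\theta(t)\|$ below the tolerance for $t\ge T$, on all admissible trajectories with $\|\tilde\theta(0)\|\le1$. Let $T_n^*(\nu)$ be the infimum of the attainable times.

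**Corollary 1.** *For $0<\nu<1$,*

$$
\max\big\{\sqrt n,\ (1-\nu^2)^{-n/2}\big\}\le KT_n^*(\nu)\le\frac1{2\sqrt\nu}\left[\Big(1+\frac{2\sqrt\nu}{1-\nu}\Big)^n-1\right].
$$

*For each fixed $n$, $\ \lim_{\nu\downarrow0}KT_n^*(\nu)=\sqrt n$.*

*Proof.* The lower bound follows from Theorem 4. In Theorem 3, take $a=1/\omega$ and $\delta=\varepsilon^2/(\Lambda\omega^2)$ with $\omega$ large. This shows that every $T>C_n$ is attainable. Now let $c\to1$ and $\varepsilon\to0$, so that $\sigma\to K(1-\nu)$ and $\tau\to2K\sqrt\nu$. The first formula for $C_n$ gives the upper bound. For small $\nu$, the second gives $KT_n^*\le\sqrt n/(1-\nu-2\sqrt{n\nu})$, which proves the limit. ∎

## 5 Numerical Example

We evaluate the bounds, without simulation, on the map used in [3, 9]:

$$
Q^*=100,\qquad H^*=\begin{bmatrix}100&30\\30&20\end{bmatrix},\qquad \mu=10,\qquad L=110 .
$$

Since $y\ge100$, Proposition 1 applies to the unfiltered gradient law of [9].

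For (5), take $U(s)=[\cos2\pi s,\ \sin2\pi s]^\top$, which has $c=1$. Let $K=1$, $v=0.5$, $\varepsilon=a=0.01$, $\delta=0$ and $\tilde\theta(0)=[0.5,\ 1]^\top$. Then $\sigma=0.44$, $r(0)=\sqrt{7.5}$ and $\rho=0.003+8800/\omega$. For $\omega=10^7$, Theorem 1 guarantees $\|\tilde\theta(t)\|<0.02$ for all $t\ge6.23$, for every motion of the optimizer with speed at most $0.5$. The value of $\omega$ is large because the constants in (9) come from worst-case estimates and have not been optimized.

## 6 Conclusions

Under Assumptions 1 and 2 and the tuning (6), a unit vector law with one filter state reaches a neighborhood of a moving minimizer globally and in finite time. With a suitable probing curve, its noise gain has the smallest exponential growth in the dimension that a deterministic controller can achieve, namely $(1-\nu^2)^{-n/2}$. On quadratic maps, the leading term of its reaching time has a Hessian-independent bound, which becomes optimal as the drift speed tends to zero.

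Several questions remain open. The two bases in Corollary 1 differ, and we have not shown that the factor $\kappa$ in Theorem 2 is necessary. The lower bounds concern deterministic controllers and worst-case noise, so randomized probing may behave differently. Maps with varying minimum value and plants with dynamics are also left for future work.
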